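# The Size of Hitting Sets for Smoothed Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phillips and Zheng call $Q\subset P$ an $(\varepsilon,\tau)$-hitting set if every smoothed halfspace with density at least $\varepsilon$ on $P$ has density at least $\tau$ on $Q$. They obtain one from any $\gamma$-sample, where $\gamma=\varepsilon-\tau$. We study how far this can be improved. Let $P$ lie in a cube whose side is $L\ge4$ times the smoothing width. In the plane, for a class of compactly supported kernels that includes the triangle and Epanechnikov kernels, we reduce their size bound from $\tilde O(L^{1/2}/\gamma)$ to $O(L^{1/4}/\gamma)$. We construct point sets showing that this is optimal when $\varepsilon=1/2$ and $\gamma\le L^{-5/4}$. For the triangle kernel with $d$, $L$ and $\varepsilon$ fixed, we show that the worst-case size in $\mathbb R^d$ is $\Theta(1/\gamma)$ for $d=2,3$, and is $\gamma^{-2(d-1)/(d+2)}$ up to logarithmic factors for $d\ge4$.

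## 1 Introduction

This paper asks how many points of a data set must be kept in order to preserve a single density threshold. The queries are halfspaces with a blurred boundary, which model noise in the data or in the measurement. The question arises in situations such as these.

- **(S1)** A monitor raises an alarm when a queried region holds an $\varepsilon$ fraction of a set of noisy locations. It stores only a subset, and it lowers its threshold to $\tau$ so that it never misses an alarm. How large must the subset be?
- **(S2)** A data set is to be divided evenly by a soft linear split, in a direction that will be chosen later. Every split that is even on the full data should be nearly even on the stored subset. Is this cheaper than preserving all splits, even or not?

Phillips and Zheng [PZ15] introduced smoothed range spaces together with three kinds of subsets: samples, $(\varepsilon,\tau)$-nets and $(\varepsilon,\tau)$-hitting sets. Both scenarios ask for a hitting set. They showed that an $(\varepsilon-\tau)$-sample is a hitting set, and they constructed small samples from min-cost matchings. We know of no other study of the size of these hitting sets.

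A sample is accurate on the whole $d$-parameter family of halfspaces. A hitting set only has to be accurate on one halfspace in each direction, so one may hope to save a dimension. The difficulty is that the data decide which halfspaces these are, and can make them oscillate rapidly as the direction turns.

**Main contributions.** Write $\gamma=\varepsilon-\tau$, and let $L=\ell/w$ be the ratio of the side of a cube containing the data to the smoothing width. All results assume an *admissible* kernel (Section 2.1), such as the triangle or Epanechnikov kernel. The lower bounds assume $L\ge4$.

- In the plane, hitting sets of size $O(L^{1/4}/\gamma)$ always exist (Theorem 7). At $\varepsilon=1/2$ some point sets require $\Omega(\min\{L^{1/4}/\gamma,\ \gamma^{-6/5}\})$ points (Theorem 13). The two bounds match when $\gamma\le L^{-5/4}$. On a line, $O(1/\gamma)$ quantiles suffice for every width, so in its dependence on $L$ the planar problem does *not* behave like a one-dimensional one.
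- For fixed $L$ and $\varepsilon$, the worst-case size in $\mathbb R^2$ and $\mathbb R^3$ is $\Theta(1/\gamma)$ (Theorem 7 and Corollary 10).
- For fixed $L$ and $\varepsilon$, the triangle kernel and $d\ge4$, the worst-case size is $\gamma^{-2(d-1)/(d+2)}$ up to logarithmic factors (Theorems 8 and 15). Samples can require $\Omega(\gamma^{-2d/(d+3)})$ points, so in the exponent of $\gamma$ one dimension *is* saved, and no more. In particular, no improvement of the sample bounds could give this result.

The table compares these bounds with those obtained from [PZ15]. Here $\tilde O$ hides logarithmic factors.

| Setting | From [PZ15] | New upper bound | New lower bound |
|---|---|---|---|
| $d=2$, $\varepsilon=\frac12$, $\gamma\le L^{-5/4}$ | $\tilde O(L^{1/2}/\gamma)$ | $O(L^{1/4}/\gamma)$ | $\Omega(L^{1/4}/\gamma)$ |
| $d=3$, fixed $L,\varepsilon$ | $\tilde O(\gamma^{-6/5})$ | $O(1/\gamma)$ | $\Omega(1/\gamma)$ |
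| $d\ge4$, fixed $L,\varepsilon$, triangle kernel | $\tilde O(\gamma^{-2d/(d+2)})$ | $\tilde O(\gamma^{-2(d-1)/(d+2)})$ | $\Omega(\gamma^{-2(d-1)/(d+2)})$ |

## 2 Definitions and Background

Throughout, $d\ge2$ is a constant and $P\subset\mathbb R^d$ has $n$ points. We rescale so that the smoothing width is $w=1$ and $P$ lies in a cube of side $L\ge1$. We write $s_+=\max\{s,0\}$. Hidden constants may depend on $d$ and on the kernel. They depend on $L$ or $\varepsilon$ only where these are said to be fixed.

### 2.1 Kernels and Smoothed Halfspaces

Call a kernel $k:[0,\infty)\to[0,1]$ *admissible* if it is nonincreasing and Lipschitz, $k(0)=1$, $k$ vanishes on $[1,\infty)$, and $k'$ has bounded variation. The triangle kernel $(1-s)_+$ and the Epanechnikov kernel $(1-s^2)_+$ are admissible. The Gaussian kernel is not.

The *profile* of $k$ is the function $\phi$ with $\phi(s)=\frac12k(-s)$ for $s\le0$ and $\phi(s)=1-\frac12k(s)$ for $s\ge0$. It is nondecreasing and Lipschitz, it vanishes on $(-\infty,-1]$, and it satisfies $\phi(-s)=1-\phi(s)$. Moreover
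$$\phi(s)=\int(s-c)_+\,d\mu(c)\tag{1}$$
for the finite signed measure $\mu=\phi''$. For the triangle kernel this reads $2\phi(s)=(s+1)_+-(s-1)_+$.

The following definitions are from [PZ15]. A *smoothed halfspace* $h=(u,t)$, with $u\in\mathbb S^{d-1}$ and $t\in\mathbb R$, gives a point $p$ the value $v_h(p)=\phi(\langle u,p\rangle-t)$. Its density on $P$ is
$$\mathrm{sde}_P(h)=\frac1{|P|}\sum_{p\in P}v_h(p).$$
A nonempty subset $Q\subset P$ is a *$\gamma$-sample* if $|\mathrm{sde}_P(h)-\mathrm{sde}_Q(h)|\le\gamma$ for all $h$. For $0<\tau<\varepsilon<1$, it is an *$(\varepsilon,\tau)$-hitting set* if
$$\mathrm{sde}_P(h)\ge\varepsilon\quad\Longrightarrow\quad\mathrm{sde}_Q(h)\ge\tau\qquad\text{for all }h.$$
All subsets are unweighted. Let $\mathrm{hit}_d(L,\varepsilon,\gamma)$ be the least $s$ such that every $P$ in a cube of side $L$ has an $(\varepsilon,\varepsilon-\gamma)$-hitting set with at most $s$ points.

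### 2.2 Known Size Bounds

The samples of [PZ15] give
$$\mathrm{hit}_d(L,\varepsilon,\gamma)=O\Big(L^{2(d-1)/(d+2)}\big(\gamma^{-1}\sqrt{\log(2L/\gamma)}\big)^{2d/(d+2)}\Big).$$
A sample for binary halfspaces is also one for smoothed halfspaces [JKPV11, PZ15]. With [Mat95] this gives the bound $O(\gamma^{-2d/(d+1)})$ for every $L$.

The triangle profile is a difference of two ramps. So for fixed $L$, the sample problem is a version of the approximation of zonoids by zonotopes. There the optimal exponent is $2d/(d+3)$, with the lower bound in [BLM89] and the upper bounds in [Mat96, Sie23]. For $d\le3$ the optimal upper bounds use weights.

Several related notions have been studied. Relative approximations [HS11] reduce the size when $\varepsilon$ is small, but for fixed $\varepsilon$ they are ordinary samples. One-sided approximants [BN17] bound densities from below at all thresholds at once. Nets with a margin [AHMW26], like $(\varepsilon,\tau)$-nets, ask for only one witness in or near each heavy range.

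### 2.3 Partial Colorings

Let $Y$ have $N$ elements and let $x\in[-1,1]^Y$. A *step* from $x$ is a vector $z\in\mathbb R^Y$ such that $x+z\in[-1,1]^Y$ and at least $N/2$ coordinates of $x+z$ are $\pm1$. We use two known results.

**Partial coloring** [LM15, Theorem 4 of the arXiv version]. *Let $b_1,\dots,b_r\in\mathbb R^Y$, and let the thresholds $c_1,\dots,c_r\ge0$ satisfy $\sum_i e^{-c_i^2/16}\le N/16$. Then from every $x$ there is a step $z$ with $|\langle z,b_i\rangle|\le c_i\|b_i\|$ for all $i$.*

The cited statement brings half of the coordinates arbitrarily close to $\pm1$. The form above follows by compactness.

**Packing** [Hau95; Mat99, Section 5.3]. *Let $Y\subset\mathbb R^d$ have $N$ points, and let $0<\delta\le1$. A family of subsets of $Y$ cut out by halfspaces, any two of which differ in more than $\delta N$ points, has $O(\delta^{-d})$ members.*

## 3 New Definitions

We introduce one object for the upper bounds and one for the lower bounds.

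### 3.1 The Level Surface

Translate $P$ so that $\|p\|\le R$ for all $p\in P$, where $R=\sqrt d\,L$. Put $\eta=\gamma/(4R+4)$. For any $u\in\mathbb R^d$ let
$$F(u,t)=\frac1n\sum_{p\in P}\phi(\langle u,p\rangle-t).$$
The function $t\mapsto F(u,t)-\eta t$ is continuous, strictly decreasing and onto $\mathbb R$. So there is a unique $t(u)$ with
$$F(u,t(u))-\eta\,t(u)=\varepsilon-\gamma/4.\tag{2}$$
We call $t(\cdot)$ the *level surface* of $P$, and we set
$$g_p(u)=\langle u,p\rangle-t(u),\qquad f_p(u)=\phi(g_p(u)).$$
These functions are always defined from the full set $P$, even when $p$ ranges over a subset.

**Lemma 1.** *The function $t$ is $R$-Lipschitz. A nonempty set $Q\subset P$ is an $(\varepsilon,\varepsilon-\gamma)$-hitting set if, for every unit vector $u$, the averages of $f_p(u)$ over $Q$ and over $P$ differ by at most $\gamma/2$.*

*Proof.* Since $\phi$ is nondecreasing, $F(u',t+R\|u-u'\|)\le F(u,t)$. By (2) this gives $t(u')\le t(u)+R\|u-u'\|$.

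Now let $\|u\|=1$, and suppose $h=(u,t_0)$ has $\mathrm{sde}_P(h)\ge\varepsilon$. Some point has positive value, so $t_0<R+1$. Hence $F(u,t_0)-\eta t_0\ge\varepsilon-\gamma/4$. This means $t_0\le t(u)$, and so $v_h(p)\ge f_p(u)$ for all $p$.

Since $F(u,-R-1)=1$, we also have $t(u)\ge-R-1$. Then (2) shows that the average of $f_p(u)$ over $P$ is at least $\varepsilon-\gamma/2$. Therefore $\mathrm{sde}_Q(h)\ge\varepsilon-\gamma$. ∎

### 3.2 Anchors and Probes

Call $h$ *tight* if $\mathrm{sde}_P(h)=\varepsilon$. Our hard instances contain two kinds of points. *Anchors* have large multiplicity, and they determine which halfspaces are tight. *Probes* have multiplicity one, and they are hard to approximate on those halfspaces. The next lemma allows us to use multiplicities.

**Lemma 2.** *Let $2\gamma<\varepsilon$, and let $P$ be a multiset of $n$ points in a cube of side $L$. If every $(\varepsilon,\varepsilon-2\gamma)$-hitting submultiset of $P$ has more than $n/2$ elements, then $\mathrm{hit}_d(L,\varepsilon,\gamma)>n/2$.*

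*Proof.* Move each element by at most $\zeta$ within the cube to obtain a set $P'$ of distinct points. Let $Q'$ be an $(\varepsilon,\varepsilon-\gamma)$-hitting set of $P'$, and let $Q\subset P$ correspond to it. If $\mathrm{sde}_P(u,t)\ge\varepsilon$, then $\mathrm{sde}_{P'}(u,t-\zeta)\ge\varepsilon$. Hence $\mathrm{sde}_{Q'}(u,t-\zeta)\ge\varepsilon-\gamma$, and so $\mathrm{sde}_Q(u,t)\ge\varepsilon-\gamma-O(\zeta)$. For small $\zeta$ this is at least $\varepsilon-2\gamma$, so $|Q'|=|Q|>n/2$. ∎

Suppose $Q$ is an $(\varepsilon,\varepsilon-\gamma)$-hitting set with $|Q|\le n/2$. Define its *error weights* by $\nu(p)=n/|Q|-1$ for $p\in Q$ and $\nu(p)=-1$ otherwise, treating copies as separate elements. Then $\sum_p\nu(p)v_h(p)=n(\mathrm{sde}_Q(h)-\mathrm{sde}_P(h))$, and
$$\sum_{p\in P}\nu(p)=0,\qquad|\nu(p)|\ge1,\qquad\sum_{p\in P}\nu(p)v_h(p)\ge-\gamma n\ \text{ for every tight }h.\tag{3}$$

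## 4 Convexity Properties of the Level Surface

This section concerns the triangle kernel and is needed only for $d\ge4$. We show that the level surface is locally a difference of convex functions. Qualitative implicit function theorems of this kind are known; see [VZ89]. We need a quantitative one, because the derivative in $t$ of the left side of (2) can be as small as $\eta$ in absolute value. The next lemma loses only the logarithm of $1/\eta$.

**Lemma 3.** *Assume the triangle kernel, and let $U\subset\mathbb R^d$ be an open ball of radius $1/(4R)$. On $U$, each $f_p$ is a difference of two convex functions with Lipschitz constant $O(R\log(1/\eta))$.*

*Proof.* Let $u_0$ be the center of $U$. Let $A=\{p\in P:g_p(u_0)\le0\}$ and $B=P\setminus A$. Each $g_p$ is $2R$-Lipschitz, so it stays within $1/2$ of $g_p(u_0)$ on $U$. Thus on $U$ we have $2f_p=(1+g_p)_+$ for $p\in A$, and $2f_p=2-(1-g_p)_+$ for $p\in B$. Equation (2) becomes $\alpha(u,t(u))=\beta(u,t(u))$, where
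$$\alpha(u,t)=\frac1{2n}\sum_{p\in A}(1+\langle u,p\rangle-t)_+-\eta t,$$
$$\beta(u,t)=\frac1{2n}\sum_{p\in B}(1-\langle u,p\rangle+t)_++\varepsilon-\frac\gamma4-\frac{|B|}n .$$
Both functions are jointly convex. Also $\alpha$ is decreasing in $t$ and $\beta$ is nondecreasing in $t$. Therefore
$$\Xi(u):=\alpha(u,t(u))=\min_t\max\{\alpha(u,t),\beta(u,t)\}$$
is convex on $U$.

For each $\sigma\in\{1,\frac12,\frac14,\dots\}$ with $\sigma\ge\eta$, define
$$\Xi_\sigma(u)=\inf_{u'\in U}\big(\Xi(u')+2R\sigma\|u-u'\|\big),\qquad\text{and let}\qquad\Gamma=\sum_\sigma\frac2\sigma\,\Xi_\sigma .$$
Each $\Xi_\sigma$ is convex and $2R\sigma$-Lipschitz. So $\Gamma$ is convex and $O(R\log(1/\eta))$-Lipschitz. We claim that $t+\Gamma$ is convex on $U$.

Fix $u_1\in U$. Let $S=\{p\in A:g_p(u_1)\ge-1\}$ and $\theta=\eta+|S|/(2n)\in[\eta,1]$. By the definition of $\alpha$,
$$\theta\,t(u)+\Xi(u)\ge\frac1{2n}\sum_{p\in S}(1+\langle u,p\rangle),\quad\text{with equality at }u=u_1.\tag{4}$$
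On a small open ball $U_1$ around $u_1$, only the points of $S$ contribute to $\alpha(u,t(u))$. So $\Xi$ is $2R\theta$-Lipschitz on $U_1$, and its subgradients there have norm at most $2R\theta$.

Choose $\sigma$ with $\theta\le\sigma<2\theta$. The subgradient inequality gives $\Xi_\sigma=\Xi$ on $U_1$. Since $2/\sigma>1/\theta$, the function $\Gamma-\Xi/\theta$ is convex on $U_1$. Together with (4), this shows that
$$t+\Gamma=(t+\Xi/\theta)+(\Gamma-\Xi/\theta)$$
has an affine minorant near $u_1$ that touches it at $u_1$.

A continuous function with such a local minorant at every point is convex. To see this, restrict it to a segment and subtract the chord. If the maximum of the result is positive, consider the leftmost maximizer, which is interior. The local minorant there must be constant. So the function also attains its maximum slightly further left, a contradiction. This proves the claim.

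Finally, $2f_p=(g_p+1)_+-(g_p-1)_+$ equals
$$\max\{\langle u,p\rangle+1+\Gamma,\ t+\Gamma\}-\max\{\langle u,p\rangle-1+\Gamma,\ t+\Gamma\},$$
and both maxima are convex with the stated Lipschitz constant. ∎

Next we group together directions that are close both in position and in average gradient. This is the idea behind the nets of Dudley [Dud74] and of Bronshtein and Ivanov [BI75], expressed through Minty's parametrization [Min62]. Matoušek [Mat96] uses a similar net for zonoids.

**Lemma 4.** *Assume the triangle kernel and fixed $L$. Let $Y\subset P$ have $N$ points, and let $0<\delta\le1$. There is a subspace $V\subset\mathbb R^Y$ of dimension $O(\delta^{-(d-1)})$ such that, for every unit vector $u$, the vector $(f_p(u))_{p\in Y}$ is within Euclidean distance $O(\log(2/\gamma)\sqrt{N\delta^3})$ of $V$.*

*Proof.* Cover the sphere by $O(1)$ charts of the form $u(a)=\sqrt{1-\|a\|^2}\,u_0+a$, where $\|u_0\|=1$, $a\perp u_0$ and $\|a\|<1/(8R)$. It suffices to treat one chart. Its image lies in a ball $U$ as in Lemma 3.

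The midpoint of $u(a)$ and $u(a')$ is within $O(\|a-a'\|^2)$ of $u(\frac{a+a'}2)$. So if $\Phi$ is convex and $K_0$-Lipschitz on $U$, then $\Phi(u(a))+CK_0\|a\|^2$ is convex for a suitable constant $C$. Hence we can write
$$f_p(u(a))=\Psi_p^+(a)-\Psi_p^-(a),$$
where each $\Psi_p^\pm$ is convex and $K$-Lipschitz, with $K=O(\log(2/\gamma))$.

Fix a subgradient $\nabla\Psi_p^\pm(a)$ at each $a$, and set
$$T(a)=\frac1{2NK}\sum_{p\in Y}\big(\nabla\Psi_p^+(a)+\nabla\Psi_p^-(a)\big).$$
Then $\|T(a)\|\le1$ and $\langle T(a)-T(a'),a-a'\rangle\ge0$. The map $a\mapsto a+T(a)$ takes values in a $(d-1)$-dimensional ball of radius $2$. Partition the chart into $O(\delta^{-(d-1)})$ classes whose images under this map have diameter at most $\delta$. For $a$ and $a_0$ in one class, expanding the square gives
$$\|a-a_0\|^2+\|T(a)-T(a_0)\|^2\le\delta^2.$$

Fix one point $a_0$ in each class. For $a$ in its class, let
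$$r_p^\pm=\Psi_p^\pm(a)-\Psi_p^\pm(a_0)-\langle\nabla\Psi_p^\pm(a_0),a-a_0\rangle.$$
By convexity, $0\le r_p^\pm\le\langle\nabla\Psi_p^\pm(a)-\nabla\Psi_p^\pm(a_0),a-a_0\rangle$. So each $r_p^\pm$ is at most $2K\delta$, and $\sum_p(r_p^++r_p^-)\le2NK\delta^2$. It follows that
$$\sum_{p\in Y}(r_p^+-r_p^-)^2\le4K^2N\delta^3.$$
The vector $(f_p(u(a))-r_p^++r_p^-)_{p\in Y}$ is an affine function of $a$ on the class, so it stays in a subspace of dimension at most $d$. Let $V$ be the sum of these subspaces. ∎

## 5 Constructing Hitting Sets

We halve $P$ repeatedly, as in [Mat99, PZ15], using colorings that only need to be accurate on the level surface.

### 5.1 From Partial Colorings to Hitting Sets

Say that $E(\cdot)$ is a *step bound* if, for every $Y\subset P$ with $N$ points and every $x\in[-1,1]^Y$, there is a step $z$ from $x$ with
$$\Big|\sum_{p\in Y}z_p\Big|\le E(N)\qquad\text{and}\qquad\Big|\sum_{p\in Y}z_pf_p(u)\Big|\le E(N)\ \text{ for all unit }u.$$
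For any step, both sums are at most $2N$ in absolute value. So bounded values of $N$ affect only the constants below.

**Lemma 5.** *Let $E$ be a step bound. Suppose that $\Delta(N)/N$ is nonincreasing, and that $\sum_iE(N_i)\le\Delta(N_0)$ for every sequence of positive integers with $N_{i+1}\le N_i/2$. If a positive integer $s$ satisfies*
$$\sum_{j\ge0}\frac{\Delta(2^js)}{2^js}\le\frac\gamma4,$$
*then $P$ has an $(\varepsilon,\varepsilon-\gamma)$-hitting set with at most $s$ points.*

*Proof.* Let $Y\subset P$ have $N>s$ points. Start from $x=0$, and repeatedly take a step on the coordinates that are not yet $\pm1$. The result is a coloring of $Y$ with discrepancy at most $\Delta(N)$ on the constant function $1$ and on every function $p\mapsto f_p(u)$.

Since $\Delta(N)<N$, the smaller color class $Y'$ is nonempty. It satisfies
$$\big|2|Y'|-N\big|\le\Delta(N),\qquad\Big|2\sum_{p\in Y'}f_p(u)-\sum_{p\in Y}f_p(u)\Big|\le\Delta(N).$$
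So the averages of $f_p(u)$ over $Y'$ and over $Y$ differ by at most $2\Delta(N)/N$.

Start with $Y=P$, and replace $Y$ by $Y'$ until at most $s$ points remain. Read backwards, the sizes of the sets that were halved exceed $s,2s,4s,\dots$. The total error is therefore at most $\gamma/2$, and Lemma 1 applies. ∎

### 5.2 Two and Three Dimensions

The next lemma is Matoušek's chaining argument [Mat95], with room left for extra linear constraints.

**Lemma 6.** *Let $Y\subset P$ have $N$ points, and let $V\subset\mathbb R^Y$ be a subspace of dimension at most $N/32$. From every $x$ there is a step $z\perp V$ such that every halfspace $H$ satisfies*
$$\Big|\sum_{p\in Y\cap H}z_p\Big|+\frac1R\Big\|\sum_{p\in Y\cap H}z_p\,p\Big\|=O\big(N^{1/2-1/(2d)}\big).$$

*Proof.* Let $\mathcal N_0=\{\emptyset\}$. For $j\ge1$, let $\mathcal N_j$ be a maximal family of halfspace subsets of $Y$, any two of which differ in more than $2^{-j}N$ points. Stop at the first $j$ with $2^j>N$, where $\mathcal N_j$ contains every halfspace subset. Link each $S\in\mathcal N_j$ to some $S'\in\mathcal N_{j-1}$ that differs from it in at most $2^{1-j}N$ points.

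For each link form $d+1$ vectors, by multiplying $\mathbf 1_S-\mathbf 1_{S'}$ entrywise by $1$ or by one coordinate of $p/R$. Each has norm at most $(2^{1-j}N)^{1/2}$. By the packing bound, levels $1,\dots,j$ contribute at most $C2^{jd}$ vectors in total.

Let $j_0$ be the largest integer with $C2^{j_0d}\le N/64$, so that $2^{j_0}=\Theta(N^{1/d})$. Give threshold $0$ to a basis of $V$ and to the vectors of levels $j\le j_0$. Give threshold $c_j=4\sqrt{(d+1)(j-j_0)}$ to the vectors of level $j>j_0$. The sum in the partial coloring theorem is at most
$$\frac N{32}+\frac N{64}+\frac N{64}\sum_{i\ge1}\big(2^de^{-d-1}\big)^i\le\frac N{16}.$$
Follow the links from $Y\cap H$ down to $\emptyset$. Each of the $d+1$ weighted sums over $Y\cap H$ has absolute value at most $\sum_{j>j_0}c_j(2^{1-j}N)^{1/2}=O((2^{-j_0}N)^{1/2})$. ∎

We use this lemma to control both the error of a step and the derivative of that error along the level surface.

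**Theorem 7.** *For every admissible kernel, every $L\ge1$ and all $0<\gamma<\varepsilon<1$,*
$$\mathrm{hit}_2(L,\varepsilon,\gamma)=O(L^{1/4}/\gamma)\qquad\text{and}\qquad\mathrm{hit}_3(L,\varepsilon,\gamma)=O(L^{2/3}/\gamma).$$

*Proof.* Let $Y\subset P$ have $N\ge64$ points. Choose at most $N/32-1$ unit vectors so that every unit vector is within geodesic distance $O(N^{-1/(d-1)})$ of one of them. Let $V$ be spanned by the all-ones vector and by the vectors $(f_p(u))_{p\in Y}$ for the chosen $u$.

Take the step $z$ of Lemma 6, and let $G(u)=\sum_pz_pf_p(u)$. Then $\sum_pz_p=0$, and $G$ vanishes at the chosen directions.

Since $\phi(s)=\int_0^1\mathbf 1[\phi(s)>r]\,dr$, the value $G(u)$ is an average of sums of $z$ over halfspaces. Hence $|G(u)|=O(N^{1/2-1/(2d)})$.

Now let $u(\theta)$ traverse a great circle at unit speed. For each $c$, the function $\theta\mapsto\sum_pz_p(g_p(u(\theta))-c)_+$ is Lipschitz. Almost everywhere its derivative is
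$$\sum_{p:\ g_p(u(\theta))>c}z_p\Big(\langle u'(\theta),p\rangle-\frac{d}{d\theta}t(u(\theta))\Big).$$
This sum runs over a halfspace, and $t$ is $R$-Lipschitz. By Lemma 6 the derivative is $O(LN^{1/2-1/(2d)})$. Integrating over $c$ as in (1), we find that $G$ is $O(LN^{1/2-1/(2d)})$-Lipschitz on the sphere.

Combining the two estimates gives the step bound
$$E(N)=O\Big(N^{1/2-1/(2d)}\min\{1,\ LN^{-1/(d-1)}\}\Big).$$
For $d=2$ this is $O(\min\{N^{1/4},LN^{-3/4}\})$, which peaks at $N=L$. For $d=3$ it is $O(\min\{N^{1/3},LN^{-1/6}\})$, which peaks at $N=L^2$. Along a sequence with $N_{i+1}\le N_i/2$, these bounds decay geometrically on both sides of the peak. So Lemma 5 applies with the constant function $\Delta=O(L^{1/4})$ or $\Delta=O(L^{2/3})$ respectively, and with $s=\lceil8\Delta/\gamma\rceil$. ∎

### 5.3 Generalization to $d$ Dimensions

**Theorem 8.** *For the triangle kernel, $d\ge4$, fixed $L$, and all $0<\gamma<\varepsilon<1$,*
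$$\mathrm{hit}_d(L,\varepsilon,\gamma)=O\Big(\big(\gamma^{-1}\log^{5/2}(2/\gamma)\big)^{2(d-1)/(d+2)}\Big).$$

*Proof.* Put $D=d-1\ge3$ and $J=\log(2/\gamma)$. Let $Y\subset P$ have $N$ points, with $N$ larger than a suitable constant. Apply Lemma 4 with $\delta=CN^{-1/D}$, and add the all-ones vector to $V$. For a large enough constant $C$ we have $\dim V\le N/32$. The component $b(u)$ of $(f_p(u))_{p\in Y}$ orthogonal to $V$ has norm $O(JN^{1/2-3/(2D)})$.

Apply the partial coloring theorem with threshold $0$ for a basis of $V$. Add the vectors $b(u)$ for the $O(N^D)$ points $u$ of a $(1/N)$-net of the sphere, with threshold a large constant times $\sqrt{\ln N}$. Moving $u$ to the nearest net point changes $\sum_pz_pf_p(u)$ by $O(1)$. This gives the step bound
$$E(N)=O\big(J(3+\ln N)^{1/2}N^{1/2-3/(2D)}\big).$$
This expression is nondecreasing in $N$, and a halving sequence starting at $N$ has at most $1+\log_2N$ terms. So Lemma 5 applies with $\Delta(N)=C'J(3+\ln N)^{3/2}N^{1/2-3/(2D)}$. The sum in that lemma is $O(J(3+\ln s)^{3/2}s^{-(D+3)/(2D)})$, which is at most $\gamma/4$ for some $s$ of the stated order. ∎

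## 6 Lower Bounds for Hitting Sets

### 6.1 A Single Anchor

Let $\varepsilon_0=\min\{\varepsilon,1-\varepsilon\}$, and let $Y\subset\mathbb R^{d-1}$ be a set of $N$ points of norm at most $1/2$. Choose $n\ge N/\varepsilon_0$. Let $P$ consist of the probes $(y,4)$ for $y\in Y$, together with an anchor of multiplicity $n-N$ at the origin $o$. This multiset fits in a cube of side $4$. We identify each $y$ with its probe.

If $v_h(o)=0$ then $\mathrm{sde}_P(h)\le\varepsilon$, and if $v_h(o)=1$ then $\mathrm{sde}_P(h)\ge\varepsilon$. So any continuous family of smoothed halfspaces along which $v_h(o)$ goes from $0$ to $1$ contains a tight one.

**Lemma 9.** *Let $\gamma\le\varepsilon_0/2$, and suppose this $P$ has an $(\varepsilon,\varepsilon-\gamma)$-hitting set of size at most $n/2$. Then there are weights $\omega(y)$ with $|\omega(y)|\ge1/2$ such that*
$$\Big|\sum_{y\in Y}\omega(y)\Big|\le\frac{\gamma n}{\varepsilon_0}\qquad\text{and}\qquad\sum_{y\in Y}\omega(y)(v_h(y)-\varepsilon)\ge-\gamma n\ \text{ for every tight }h.$$

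*Proof.* Let $\lambda$ be the average error weight of the copies of $o$, and put $\omega(y)=\nu(y)-\lambda$. For tight $h$, both $\nu$ and $v_h-\varepsilon$ sum to zero over $P$. Therefore
$$\sum_{p\in P}\nu(p)v_h(p)=\sum_{p\in P}(\nu(p)-\lambda)(v_h(p)-\varepsilon)=\sum_{y\in Y}\omega(y)(v_h(y)-\varepsilon),$$
and (3) gives the second inequality.

Let $e_d$ be the last coordinate vector. For each of $u=e_d$ and $u=-e_d$, some $(u,t)$ with $|t|\le1$ is tight. The first has value $1$ on every probe, and the second has value $0$ on every probe. Substituting these two halfspaces gives $|\sum_y\omega(y)|\le\gamma n/\varepsilon_0$.

Finally, $\sum_y\omega(y)=\sum_{p\in P}(\nu(p)-\lambda)=-\lambda n$. So $|\lambda|\le1/2$, and hence $|\omega(y)|\ge1/2$. ∎

**Corollary 10.** *For every admissible kernel, $d\ge2$, $L\ge4$ and fixed $\varepsilon$, we have $\mathrm{hit}_d(L,\varepsilon,\gamma)=\Omega(1/\gamma)$.*

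*Proof.* We may assume that $\gamma$ is small. Take $N=1$ and $n=\lfloor\varepsilon_0/(5\gamma)\rfloor$. By Lemma 9, an $(\varepsilon,\varepsilon-2\gamma)$-hitting set of size at most $n/2$ would give $1/2\le2\gamma n/\varepsilon_0\le2/5$. Now apply Lemma 2. ∎

### 6.2 Alternating Anchors in the Plane

Now let $d=2$ and $\varepsilon=1/2$. We place distant anchors alternately to the right and to the left of a grid of probes. As the direction turns, the boundary of the tight halfplane pivots about each anchor in turn, and each time it sweeps across the whole grid.

Let $m$ be a large integer and put $\rho=24m^2$. The multiset $P$ is defined as follows.

- **Probes.** For each $q=(q_1,q_2)$ in the grid $(4\pi\mathbb Z\cap[-m,m])^2$, place a probe at $y_q=q/(1+q_1/\rho)$. Their number $N$ is $\Theta(m^2)$ and is at most $m^2$.
- **Anchors.** For each $i\in\frac12\mathbb Z$ with $|i|\le m$, place an anchor of multiplicity $W\ge N$ at
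$$a_i=(-1)^{2i}\rho\cdot(1,\ i/m).$$

Thus $n=(4m+1)W+N$, and $P$ lies in a square of side $48m^2$.

Fix an anchor index $j$, an intercept $b\in[-4m,4m]$, and a number $r\in[-2,2]$. Consider the smoothed halfplane above the line $x_2=sx_1+b$, where
$$s=\frac jm-(-1)^{2j}\,\frac{b+r}\rho,\qquad\text{so that}\qquad v_h(x)=\phi\Big(\frac{x_2-sx_1-b}{\sqrt{1+s^2}}\Big).\tag{5}$$
For large $m$ we have $|s|\le1.1$ and $\sqrt{1+s^2}\le3/2$.

The numerator in (5) equals $r$ at $a_j$. At any other anchor $a_i$ it is within $8m+2$ of $(-1)^{2i}\rho(i-j)/m$, which has absolute value at least $12m$. So among the other anchors, $v_h(a_i)=1$ for the integers $i>j$ and the non-integers $i<j$, and $v_h(a_i)=0$ for the rest. Each of these two groups has exactly $2m$ anchors. Hence
$$n\Big(\mathrm{sde}_P(h)-\frac12\Big)=W\Big(v_h(a_j)-\frac12\Big)+\sum_q\Big(v_h(y_q)-\frac12\Big).\tag{6}$$
Since $W\ge N$, this is nonnegative at $r=2$ and nonpositive at $r=-2$. Choose an $r$ at which it vanishes, and call the resulting tight halfplane $h_{j,b}$.

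A hitting set can change the weights of the anchors. We first show that this cannot cancel its error on the probes.

**Lemma 11.** *Suppose $P$ has a $(\frac12,\frac12-\gamma)$-hitting set of size at most $n/2$, and write $\nu_q=\nu(y_q)$ for its error weights on the probes. Then for all $j$ and all $|b|\le4m$,*
$$\Big|\sum_q\nu_q\,v_{h_{j,b}}(y_q)\Big|\le6\gamma n.$$

*Proof.* Put $M=\gamma n$. The opposite halfplane $(-u,-t)$ of $h=(u,t)$ has values $1-v_h$, so it is tight whenever $h$ is. Thus (3) gives $|\sum_p\nu(p)v_h(p)|\le M$ for every tight $h$.

Let $\lambda_j$ be the average error weight of the copies of $a_j$. For $h=h_{j,b}$, use (6) to eliminate $v_h(a_j)$. This gives
$$\sum_{p\in P}\nu(p)v_h(p)=C_j+\sum_q(\nu_q-\lambda_j)v_h(y_q),$$
where $C_j$ does not depend on $b$.

Every probe $x$ satisfies $|x_2-sx_1|\le3m$. So all probes have value $0$ when $b=4m$, and value $1$ when $b=-4m$. The first case shows that $|C_j|\le M$. Consequently
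$$\Big|\sum_q(\nu_q-\lambda_j)v_{h_{j,b}}(y_q)\Big|\le2M\qquad\text{for all }|b|\le4m.\tag{7}$$
The second case then shows that $|\lambda_j-\bar\lambda|\le2M/N$ for every $j$, where $\bar\lambda=\frac1N\sum_q\nu_q$.

The error weights sum to zero, so $n\bar\lambda=-W\sum_j(\lambda_j-\bar\lambda)$. Hence $|\bar\lambda|\le2M/N$ and $|\lambda_j|\le4M/N$. Removing $\lambda_j$ from (7) therefore costs at most $4M$. ∎

We now show that these sweeps detect the error. We use the Fourier method of discrepancy theory [BC87], with a discrete version of Ingham's inequality [Ing36] in place of an integral over all directions. The resulting bound $\sqrt m=\Theta(N^{1/4})$ has the same order as Alexander's bound for the family of all binary halfplanes [Ale90].

**Lemma 12.** *There are constants $m_0$ and $c_0>0$, depending only on the kernel, with the following property. If $m\ge m_0$ and $P$ has a $(\frac12,\frac12-\gamma)$-hitting set of size at most $n/2$, then $\gamma n>c_0\sqrt m$.*

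*Proof.* Put $M=\gamma n$ and $\Sigma=\sum_q\nu_q^2$. By (3), $\Sigma\ge N$. We use only the sweeps with integer $j$. Define
$$\kappa_j=\sqrt{1+j^2/m^2},\qquad T_q=T_q(j,b)=q_2-q_1j/m-b,\qquad G_j(b)=\sum_q\nu_q\,\phi(T_q/\kappa_j).$$

*An upper bound on $G_j$.* At the probe $y_q$, the numerator in (5) is exactly
$$\frac{T_q+rq_1/\rho}{1+q_1/\rho}.$$
Both $q_1/\rho$ and $s-j/m$ are $O(1/m)$. So the argument of $\phi$ in (5) is $(1+O(1/m))T_q/\kappa_j+O(1/m)$. Since $\kappa_j\le\sqrt2$, for large $m$ the values $v_{h_{j,b}}(y_q)$ and $\phi(T_q/\kappa_j)$ agree when $|T_q|>2$. Otherwise they differ by $O(1/m)$.

The grid has at most $m$ columns, and each contains at most one $q$ with $|T_q|\le2$. By Lemma 11 and the Cauchy–Schwarz inequality, for $|b|\le4m$,
$$G_j(b)^2\le72M^2+O(1/m)\sum_{q:\ |T_q|\le2}\nu_q^2 .$$
For each $q$ and $j$, the condition $|T_q|\le2$ confines $b$ to an interval of length $4$. Integrating over $b$ and summing over $j$ gives
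$$\sum_{j=-m}^m\int_{-4m}^{4m}G_j(b)^2\,db=O(m^2M^2+\Sigma).\tag{8}$$

*A lower bound on $G_j$.* Let
$$H_j(b)=G_j(b)-G_j(b+1)=\sum_q\nu_q\psi_j(T_q),\qquad\psi_j(T)=\phi(T/\kappa_j)-\phi((T-1)/\kappa_j).$$
The function $H_j$ vanishes for $|b|>2m+3$. Therefore $\int_{\mathbb R}H_j^2\le4\int_{-4m}^{4m}G_j^2$.

The function $\psi_j$ is the convolution of $\mathbf 1_{[0,1]}$ with a symmetric probability density supported in $[-\sqrt2,\sqrt2]$. So for $|\xi|\le1$ its Fourier transform satisfies
$$|\hat\psi_j(\xi)|\ge2\sin(1/2)\cos\sqrt2>1/7.$$
For each column $x$ of the grid, put $A_x(\xi)=\sum_{q:\,q_1=x}\nu_qe^{\mathrm i\xi q_2}$. Plancherel's theorem gives
$$\int_{\mathbb R}H_j^2\ge\frac1{98\pi}\int_{1/2}^1\Big|\sum_xA_x(\xi)e^{-\mathrm i\xi xj/m}\Big|^2d\xi.\tag{9}$$

The Fejér kernel
$$\mathcal K(\theta)=\sum_{|j|\le m}\Big(1-\frac{|j|}m\Big)e^{\mathrm ij\theta}=\frac{\sin^2(m\theta/2)}{m\sin^2(\theta/2)}$$
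has $\mathcal K(0)=m$, and $0\le\mathcal K(\theta)\le\pi^2/(m\theta^2)$ for $0<|\theta|\le\pi$. Let $\xi\in[\frac12,1]$, and take two columns with $x-x'=4\pi l\ne0$. Then $\theta=\xi(x-x')/m$ satisfies $2\pi|l|/m\le|\theta|\le2$, so $\mathcal K(\theta)\le m/(4l^2)$.

The symmetric matrix $\big(\mathcal K(\xi(x-x')/m)\big)_{x,x'}$ thus has diagonal entries $m$, and its off-diagonal row sums are at most $\pi^2m/12<5m/6$. Its least eigenvalue is therefore at least $m/6$. Since the Fejér weights are at most $1$,
$$\sum_{j=-m}^m\Big|\sum_xA_x(\xi)e^{-\mathrm i\xi xj/m}\Big|^2\ge\frac m6\sum_x|A_x(\xi)|^2.$$
The functions $e^{\mathrm i\xi q_2}$ with $q_2\in4\pi\mathbb Z$ are orthogonal on $[\frac12,1]$. Hence $\int_{1/2}^1\sum_x|A_x(\xi)|^2d\xi=\Sigma/2$. Summing (9) over $j$ now shows that the left side of (8) is $\Omega(m\Sigma)$.

Comparing the two bounds gives $m\Sigma=O(m^2M^2+\Sigma)$. For large $m$ the last term can be absorbed, and we obtain $M^2=\Omega(\Sigma/m)=\Omega(m)$. ∎

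**Theorem 13.** *For every admissible kernel, every $L\ge4$ and every $0<\gamma<1/2$,*
$$\mathrm{hit}_2(L,\tfrac12,\gamma)=\Omega\big(\min\{L^{1/4}/\gamma,\ \gamma^{-6/5}\}\big).$$
*In particular, if $\gamma\le L^{-5/4}$, then $\mathrm{hit}_2(L,\frac12,\gamma)=\Theta(L^{1/4}/\gamma)$.*

*Proof.* Let $m=\lfloor c_1\min\{L^{1/2},\gamma^{-2/5}\}\rfloor$ for a small constant $c_1>0$. If $m<m_0$, then the claimed bound has order $1/\gamma$, and Corollary 10 gives it.

Otherwise take $W=\lfloor c_0/(12\gamma\sqrt m)\rfloor$. If $c_1$ is small enough, then $48m^2\le L$, $W\ge m^2\ge N$ and $2\gamma<1/2$. Since $n\le6mW$, we have $2\gamma n\le c_0\sqrt m$. By Lemma 12, every $(\frac12,\frac12-2\gamma)$-hitting set has more than $n/2$ elements. Lemma 2 then gives
$$\mathrm{hit}_2(L,\tfrac12,\gamma)>n/2\ge2mW=\Omega(\sqrt m/\gamma).$$
The matching upper bound is Theorem 7. ∎

The exponent $1/4$ can be read off the construction. Anchors at distance $L$ allow about $\sqrt L$ sweeps across a grid of side about $\sqrt L$. This grid has $\Theta(L)$ probes, which is exactly the size at which the step bound in Theorem 7 peaks. Taking $L\ge\gamma^{-4/5}$ also shows that no planar bound depending on $\gamma$ alone can be better than $\gamma^{-6/5}$.

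### 6.3 Generalization to $d$ Dimensions

We return to a single anchor. The hyperplanes that pass near it cut the flat set of probes in every possible way, so a hitting set in $\mathbb R^d$ must solve a sample problem in $\mathbb R^{d-1}$. The next lemma is a grid version of the zonoid lower bound of [BLM89]. We include a proof because we need it for arbitrary signed weights.

**Lemma 14.** *Let $D\ge2$ be a constant and let $0<\delta\le1/4$. Let $Y=\{y\in\delta\mathbb Z^D:\|y\|\le1/2\}$ and $N=|Y|=\Theta(\delta^{-D})$. If $|\omega(y)|\ge1/2$ for all $y\in Y$, then*
$$\max_{\|e\|=1,\ |s|\le1}\Big|\sum_{y\in Y}\omega(y)(\langle e,y\rangle-s)_+\Big|=\Omega\big(N^{1/2-3/(2D)}\big).$$

*Proof.* Call the maximum $M$, and put $a=\delta/\sqrt D$. The tent function
$$\Lambda(x)=(x+a)_+-2x_++(x-a)_+$$
is supported on $[-a,a]$, and $\hat\Lambda(\xi)\ge4a^2/\pi^2$ for $|\xi|\le\pi/a$. For each $e$, the function $s\mapsto\sum_y\omega(y)\Lambda(\langle e,y\rangle-s)$ vanishes for $|s|>3/4$ and is bounded by $4M$.

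Write $\hat\omega(\zeta)=\sum_y\omega(y)\exp(\mathrm i\langle\zeta,y\rangle)$. Apply Plancherel's theorem in $s$ and integrate over $e$. With positive constants $c,c'$, we get
$$M^2\ge c\,\delta^4\int_{\|\zeta\|\le\pi/a}\frac{|\hat\omega(\zeta)|^2}{\|\zeta\|^{D-1}}\,d\zeta\ge c'\delta^{D+3}\int_{[-\pi/\delta,\pi/\delta]^D}|\hat\omega(\zeta)|^2\,d\zeta.$$
The last integral equals $(2\pi/\delta)^D\sum_y\omega(y)^2$. So $M^2=\Omega(\delta^3N)=\Omega(N^{1-3/D})$. ∎

The hitting condition is one-sided, and for $\varepsilon\ne1/2$ we cannot pass to the opposite halfspace. Instead we use the two corners of the triangle profile, one convex and one concave.

**Theorem 15.** *For the triangle kernel, $d\ge4$, $L\ge4$ and every fixed $\varepsilon\in(0,1)$,*
$$\mathrm{hit}_d(L,\varepsilon,\gamma)=\Omega\big(\gamma^{-2(d-1)/(d+2)}\big).$$

*Proof.* We may assume that $\gamma$ is small. Let $D=d-1$. Use the instance of Section 6.1, with $Y$ from Lemma 14 and $n=\lceil N/\varepsilon_0\rceil$. Suppose it has an $(\varepsilon,\varepsilon-\gamma)$-hitting set of size at most $n/2$, and let $\omega$ be the weights of Lemma 9.

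Fix a unit vector $e\in\mathbb R^D$, a number $s\in[-1,1]$, and a sign $\sigma=\pm1$. For $\theta\in[0,\pi]$ with $|\cos\theta|\le3/4$, consider $h=(u,t)$ with
$$u=(\sigma e\sin\theta,\ \cos\theta),\qquad t=\sigma s\sin\theta+4\cos\theta+\sigma .$$
When $\cos\theta=3/4$ we have $t\ge1$, so $v_h(o)=0$. When $\cos\theta=-3/4$ we have $t\le-1$, so $v_h(o)=1$. Hence some member of this family is tight, and it has $\sin\theta\ge1/2$.

At a probe $y$, the argument of $\phi$ is $\sigma\big(\sin\theta\,(\langle e,y\rangle-s)-1\big)$. Since $|\langle e,y\rangle-s|\le2$,
$$v_h(y)=\begin{cases}\frac12\sin\theta\,(\langle e,y\rangle-s)_+&\text{if }\sigma=1,\\[2pt]1-\frac12\sin\theta\,(\langle e,y\rangle-s)_+&\text{if }\sigma=-1.\end{cases}$$
Substitute each case into Lemma 9, and use $|\sum_y\omega(y)|\le\gamma n/\varepsilon_0$. The first case gives a lower bound and the second an upper bound, and together they show that
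$$\Big|\sum_y\omega(y)(\langle e,y\rangle-s)_+\Big|\le8\gamma n/\varepsilon_0 .$$
This holds for all $e$ and $s$. By Lemma 14, $\gamma\ge cN^{-(D+3)/(2D)}$ for a constant $c>0$ depending only on $d$ and $\varepsilon$.

Now choose $\delta$ so that $N=\Theta(\gamma^{-2D/(D+3)})$ and $2\gamma<cN^{-(D+3)/(2D)}$. The argument above, applied with $2\gamma$, shows that every $(\varepsilon,\varepsilon-2\gamma)$-hitting set has more than $n/2$ elements. Lemma 2 completes the proof. ∎

For comparison with samples, apply Lemma 14 with $D=d$ to $P=Y$ and to the error weights of a $\gamma$-sample of size at most $N/2$. On $Y$, the smoothed halfspace $(e,s+1)$ takes the values $\frac12(\langle e,y\rangle-s)_+$. So $\gamma N=\Omega(N^{1/2-3/(2d)})$, and $\gamma$-samples can require $\Omega(\gamma^{-2d/(d+3)})$ points, which is the zonoid exponent. Thus for the triangle kernel, fixed $L$ and $d\ge4$, hitting sets are polynomially smaller than samples in the worst case. In $\mathbb R^4$, for example, $\tilde O(1/\gamma)$ points suffice for scenarios (S1) and (S2), while a sample can require $\Omega(\gamma^{-8/7})$.

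Some cases remain open. We have proved that the planar factor $L^{1/4}$ is necessary only at $\varepsilon=1/2$. For unbounded $L$, the worst-case planar size at that threshold lies between $\Omega(\gamma^{-6/5})$ and $O(\gamma^{-4/3})$. We have not determined the dependence on $L$ for $d\ge3$, or whether the logarithms in Theorem 8 are needed.
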